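# Uncertainty sampling with Poisson reweighted Laplace learning attains the minimax rate of active learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Calder showed that uncertainty sampling with a reweighted Laplacian and a decay term explores a dataset. Their evidence that it also exploits the decision boundary was numerical. We prove that a randomized form of uncertainty sampling does both at the optimal rate. The classifier is Poisson reweighted Laplace learning (PWLL-$\tau$) in the continuum, and queries are drawn from a Gibbs distribution of its margin. For two classes with a Lipschitz interface and bounded label noise, the expected error after $N$ queries is $O(N^{-1/(d-1)})$ in every dimension $d\ge4$, and $O(\sqrt{\log N/N})$ for $d=3$. No active learner can improve on $N^{-1/(d-1)}$, and the same classifier with random labels is inconsistent. The main step is a gradient inequality for the smoothed zero-one loss, which holds because the classifier solves an elliptic equation.

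**Key words.** active learning, uncertainty sampling, graph Laplacian, minimax rates, elliptic equations with measure data

**MSC codes.** 68T05, 62H30, 35J08, 35Q68

## 1. Introduction

When labels are expensive, a learner can try to save on them by choosing which points to have labeled. The most familiar way to choose is *uncertainty sampling* [1]: fit a classifier, query a point where its output is undecided, and refit. This requires nothing beyond the classifier itself.

Good queries must do two things. They must *explore*, so that no region of the data is missed, and they must *exploit*, by accumulating where the classes meet. In dimension $d$, exploitation can lower the error from the passive rate $N^{-1/d}$ to the active rate $N^{-1/(d-1)}$. It is not clear that uncertainty sampling should do either. It looks near the boundary of the current classifier, which may be far from the true one, and it trains on a biased sample.

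Miller and Calder [2] proposed that uncertainty sampling does both when it is paired with a suitable graph-based classifier, PWLL-$\tau$. They proved exploration guarantees in a continuum model, with an explicit function of distance in place of the Poisson weights. Their theorems do not bound the classification error.

This paper proves such a bound for the Poisson weights themselves, and the bound is minimax optimal. We use the margin acquisition function and the proportional sampling policy, both of which appear in [2]. The algorithm starts with no labels, keeps its parameters fixed, never repeats a query, and outputs its last classifier. That classifier interpolates every label, including the wrong ones.

### 1.1. Previous work

Laplace learning [3] degenerates when labels are scarce. Singular reweighting [4] and Poisson learning [5] are two remedies, and PWLL combines them. Convergence of graph Poisson equations to their continuum limits is proved in [6]. Miller and Murray [7] combine Poisson propagation with proportional sampling in a Dirichlet random field model. They obtain exploration guarantees and an asymptotic description of late queries, but no rate for the risk.

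The minimax theory for decision boundaries is due to Castro and Nowak [8], with adaptive versions in [9]. The closest rate result on graphs is that of Dasarathy, Nowak and Zhu [10]. Under hypotheses similar to ours, their algorithm $S^2$ has excess risk $O((\log N/N)^{1/(d-1)})$. It bisects paths and repeats each query to remove noise. Our bound equals theirs for $d=3$ and removes the logarithm for $d\ge4$.

For uncertainty sampling itself, Raj and Bach [11] prove rates for linear predictors under margin assumptions. Karzand and Nowak [12] show that a related kernel rule performs bisection in one dimension. We know of no earlier bound showing that uncertainty sampling with a Laplacian classifier beats the passive rate in dimension $d>1$.

Our starting point is due to Mussmann and Liang [13]: uncertainty sampling acts as preconditioned stochastic gradient descent on a smoothed zero-one loss. In parametric models they deduce convergence to stationary points, and they show by example that these can be poor. Our main new ingredient, Theorem 4.4, excludes this behavior for PWLL-$\tau$. It is a gradient inequality in the sense of Łojasiewicz and Polyak [14]. We also use the perceptron argument [15], truncation estimates for equations with measure data [16], and the Doob transform and 3G inequality [17]. That singular kernels can interpolate noisy labels without harm is known in passive regression [18].

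### 1.2. Overview of paper

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 states the estimates behind them. All proofs are in the Supplemental Material.

### 1.3. Notation

Let $d\ge3$, and let $\Omega$ be a bounded connected smooth domain in $\mathbb R^d$ or the flat torus $\mathbb T^d$. The data distribution is $m=\rho\,dx$, with $\rho$ smooth and positive on $\overline\Omega$. Integrals, norms $\|\cdot\|_p$ and Dirac masses refer to $m$. We write
$$Lu=-\rho^{-1}\operatorname{div}(\rho^2\nabla u),\qquad g_x(z)=|x-z|^{2-d}.$$
All equations carry the homogeneous Neumann condition on $\partial\Omega$. Expectation given the first $n$ queries and labels is $\mathbb E_n$.

## 2. Model setup and acquisition function

Consider a graph with vertices $\mathcal X$, weights $w_{xz}$, and labels $y_i\in\{\pm1\}$ at $x_1,\dots,x_n$. PWLL-$\tau$ first solves
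$$\sum_z w_{xz}(\gamma(x)-\gamma(z))=\sum_{i\le n}\big(|\mathcal X|\,\mathbf 1_{x=x_i}-1\big),\tag{2.1}$$
and then minimizes
$$\frac12\sum_{x,z}\gamma(x)\gamma(z)w_{xz}(u(x)-u(z))^2+\tau\sum_xu(x)^2\quad\text{subject to }u(x_i)=y_i.\tag{2.2}$$
The predicted class is the sign of $u$. Up to constant factors absorbed in $\tau$, this $u$ is the difference of the two class scores in [2]. Equation (2.1) determines $\gamma$ only up to an additive constant. We fix it by requiring $\gamma$ to have mean $\Lambda$.

### 2.1. Continuum model

As in [2], we analyze the continuum form of the model. The weight solves
$$L\gamma_n=\sum_{i\le n}(\delta_{x_i}-1),\qquad \int\gamma_n=\Lambda,\tag{2.3}$$
and the classifier is the function $u_n\in C(\overline\Omega)$ with
$$\tau u_n-\rho^{-1}\operatorname{div}(\gamma_n^2\rho^2\nabla u_n)=0\ \text{ in }\Omega\setminus\{x_1,\dots,x_n\},\qquad u_n(x_i)=y_i.\tag{2.4}$$

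### 2.2. Margin acquisition function and proportional sampling

The acquisition function is the margin $|u_n|$. It vanishes on the current decision boundary. Because $\tau>0$, it is also small far from all labels.

**Algorithm.** Start with no labels, so that $u_0=0$. For $n=0,\dots,N-1$, draw
$$x_{n+1}\sim \frac{f_n}{Z_n}\,dm,\qquad f_n=e^{-|u_n|/T},\qquad Z_n=\int f_n.\tag{2.5}$$
Receive a label $y_{n+1}\in\{\pm1\}$ with conditional mean $\eta(x_{n+1})$, and solve (2.3)–(2.4) again.

The parameters depend on the budget $N$ and on a constant $\kappa\ge1$. Set
$$h=\begin{cases}N^{-1/(d-1)},&d\ge4,\\ \sqrt{\log N/N},&d=3,\end{cases}\qquad b=Nh,$$
and choose
$$\Lambda\ge Nh^{-3},\qquad \tau=\kappa\Lambda^2,\qquad T=b/\Lambda.\tag{2.6}$$

## 3. Results

Let $y^*=\operatorname{sign}\eta$ be the Bayes classifier, and let $\mathcal E_n=\{y^*u_n\le0\}$ be the misclassified set. The excess risk is at most $m(\mathcal E_n)$.

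**Assumption 3.1.** There are $A\ge1$ and a closed set $\Gamma$ with $\partial\Omega\subset\Gamma\subset\overline\Omega$ such that the following hold, where $\sigma=\operatorname{dist}(\cdot,\Gamma)$.

- **(A1)** $|\eta|\ge1/A$. On $\Omega\setminus\Gamma$, the function $y^*$ is locally constant and takes both values.
- **(A2)** $m(\{\sigma<s\}\cap B(x,r))\le Asr^{d-1}$ for all $x$ and $0<s\le r$.
- **(A3)** Every $x\in\Omega\setminus\Gamma$ is joined to a point where $\sigma\ge1/A$ by a path in $\Omega\setminus\Gamma$ whose points $z$ satisfy $|z-x|\le A\sigma(z)$.

Condition (A1) is Massart's noise condition, and it requires no continuity of $\eta$. Conditions (A2) and (A3) hold when $\Gamma$ divides $\Omega$ into finitely many Lipschitz domains. The classes may touch, and the density need not drop between them.

**Theorem 3.2.** There is $\kappa_0=\kappa_0(\Omega,\rho,A)$ such that for each $\kappa\ge\kappa_0$ there are $C$ and $N_0$, depending only on $\Omega,\rho,A,\kappa$, with the following property. Under Assumption 3.1 and (2.6), for all $N\ge N_0$,
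$$\mathbb E\,m(\mathcal E_N)\le Ch.\tag{3.1}$$
Moreover, the queries concentrate at $\Gamma$: for every $t\ge1$,
$$\mathbb E\,\#\{i\le N:\sigma(x_i)\ge th\}\le CN/\sqrt t.\tag{3.2}$$

The following lower bounds are standard (see [8]). We include the short proof for our class.

**Proposition 3.3.** Let $A$ be large. Every active learner with $N$ queries has expected error at least $cN^{-1/(d-1)}$ on some noiseless problem satisfying Assumption 3.1. For $N$ independent samples from $m$, the corresponding bound is $cN^{-1/d}$.

Thus (3.1) is optimal for $d\ge4$, and optimal up to $\sqrt{\log N}$ for $d=3$. Even the consistency of the classifier is due to the choice of queries.

**Proposition 3.4.** Keep $\Lambda$ and $\tau$ as in (2.6), but draw the queries independently from $m$. For every $\kappa$ there is a problem satisfying Assumption 3.1, with $A$ independent of $\kappa$, for which $\liminf_{N}\mathbb E\,m(\mathcal E_N)>0$.

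The upper bound passes to the graph algorithm on fine lattices.

**Corollary 3.5.** In Theorem 3.2, let $\Omega=\mathbb T^d$ and $\rho=1$, and let $\eta$ be continuous off $\Gamma$. Run (2.1)–(2.2) on the periodic lattice of mesh $1/k$ with nearest neighbor weights $k^2$. Query unlabeled vertices with probability proportional to $e^{-|u|/T}$. Then the expected fraction of misclassified vertices after $N$ queries has upper limit at most $Ch$ as $k\to\infty$.

**Remark 3.6 (Scope).** The theorem concerns the randomized margin rule (2.5). It does not cover the greedy minimum norm rule of [2]. The condition on $\Lambda$ confines the strong reweighting to small neighborhoods of the labels, which makes the classifier close to a screened form of Poisson learning (Proposition 4.1). We do not know whether $\Lambda$ of order $N$ suffices.

## 4. Continuum analysis of active learning

From now on, $C_0$ denotes constants depending only on $\Omega,\rho,A$, while $C$ and $c$ may also depend on $\kappa$. We take $N$ large and $n\le N$. The definitions give
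$$h^{2-d}\le b,\qquad \log(1/h)\le bh=Nh^2.\tag{4.1}$$

### 4.1. Illustrative scaling

The following count is only a guide to the proof. Suppose that $N$ labels lie within distance $h$ of the interface, and view them as unit charges. They form a dipole layer, across which the potential jumps by about $Nh=b$. One charge has potential $h^{2-d}$ at distance $h$. The layer dominates its individual charges when $Nh\gtrsim h^{2-d}$, that is, when $h\gtrsim N^{-1/(d-1)}$.

### 4.2. The effect of one label

Let $P_t(x,z)$ be the heat kernel of $L$, and define
$$G_x=\int_0^\infty\!(P_t(x,\cdot)-1)\,dt,\qquad K_x=\int_0^\infty\! e^{-\kappa t}P_t(x,\cdot)\,dt,\qquad H_x=\int_{h^2}^\infty\! e^{-\kappa t}P_t(x,\cdot)\,dt.$$
Then $\gamma_n=\Lambda+\sum_{i\le n}G_{x_i}$. The function $K_x$ is the kernel of $K=(L+\kappa)^{-1}$, and $H_x$ is its smoothing at scale $h$. We use the inner product and norms
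$$\langle\phi,\psi\rangle=\int(\rho\nabla\phi\cdot\nabla\psi+\kappa\phi\psi),\qquad \|\phi\|^2=\langle\phi,\phi\rangle,\qquad \|f\|_*^2=\int f\,Kf.$$
The norm $\|\cdot\|_*$ is dual to $\|\cdot\|$. Finally, set
$$U_n=\Lambda u_n,\qquad v_n=\gamma_nu_n,\qquad \omega_n=\min\Big\{1,\ \Lambda^{-1}\sum_{i\le n}g_{x_i}\Big\},\qquad \varepsilon_n=\int g_{x_n}\omega_n.$$
Note that $f_n=e^{-|U_n|/b}$.

**Proposition 4.1.** For distinct $x_1,\dots,x_n\in\Omega$, we have $\gamma_n\ge\Lambda/2$, and (2.4) has a unique solution. It satisfies
$$(L+V_n)v_n=\sum_{i\le n}y_i\delta_{x_i},\qquad V_n=\frac n{\gamma_n}+\frac\tau{\gamma_n^2}\ge0,\tag{4.2}$$
and
$$\|v_n-v_{n-1}-y_nK_{x_n}\|_{W^{1,1}}+\|U_n-U_{n-1}-y_nK_{x_n}\|_1\le C\varepsilon_n.\tag{4.3}$$
Moreover $\varepsilon_n\le Ch^{6/d}$, and under (2.5) we have $\mathbb E_n\varepsilon_{n+1}\le C(h^2+h^3/Z_n)$.

Let $\Phi(t)=\frac12\int_{-\infty}^te^{-|s|}ds$. Define the smoothed risk, the size of its gradient, and the dissipation by
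$$\mathcal R(U)=\int|\eta|\,\Phi(-y^*U/b),\qquad \mathcal R_n=\mathcal R(U_n),\qquad Q_n=\|\eta f_n\|_*,\qquad D_n=\frac{Q_n^2}{bZ_n}.$$
The function $\Phi(-y^*U_n/b)$ lies in $[\frac12,1]$ on $\mathcal E_n$ and equals $f_n/2$ elsewhere. Hence
$$\frac{m(\mathcal E_n)}{2A}\le\mathcal R_n\le m(\mathcal E_n)+Z_n.\tag{4.4}$$

Call $B(z,\sigma(z)/4d)$ a *core ball* if $\sigma(z)\ge1/A$. By (4.4) we can fix $\mathcal R_*\in(0,1]$, independent of $\kappa$, such that $\mathcal R_n\le\mathcal R_*$ forces $\mathcal E_n$ to occupy less than half the measure of every core ball. Let $n_0=\lceil\mu\kappa b\rceil$ and
$$\theta=\inf\Big\{n\le N:\ \sum_{i\le n}\varepsilon_i>C_1bh,\ \text{ or }\ n\ge n_0\text{ and }\mathcal R_n>\mathcal R_*\Big\},$$
with $\inf\varnothing=\infty$. The constants $\mu=\mu(\Omega,\rho,A)\ge1$ and $C_1$ are fixed in the proofs. For large $N$ we have $n_0\le N/2$.

**Proposition 4.2 (Descent).** For $n<N$, on $\{n<\theta\}$,
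$$\mathbb E_n[\mathcal R_{n+1}-\mathcal R_n]\le-\frac{D_n}4+\frac{Ch}N,\qquad \mathbb E_n(\mathcal R_{n+1}-\mathcal R_n)^2\le Ch\Big(D_n+\frac hN\Big).$$

### 4.3. Exploration bound

**Proposition 4.3.** If $\kappa\ge\kappa_0$, then $\mathbb P(\theta\le N)\le Ch$.

Thus, with high probability, every core ball is mostly classified correctly after an $O(h)$ fraction of the budget, and remains so. This is the only step that needs $\kappa$ to be large.

### 4.4. Exploitation bounds

Define
$$\psi_n=\sum_{i\le n}y_iH_{x_i},\qquad \tilde\psi_n=\sum_{i\le n}\eta(x_i)H_{x_i},\qquad X_n=\sqrt{Nb}+\|\psi_n\|+\|\tilde\psi_n\|.$$

**Theorem 4.4 (Gradient inequality).** On $\{n_0\le n<\theta\}$,
$$\mathcal R_n\le C\Big(Z_n+\frac{X_nQ_n}b\Big).$$

**Proposition 4.5 (Energy bound).** $\mathbb E[X_n^4\mathbf 1_{n<\theta}]\le C(Nb)^2$.

**Remark 4.6.** Uncertainty sampling can stall when a misclassified region is enclosed by a very thin uncertain band, since such a band is rarely queried. Theorem 4.4 shows that for solutions of (4.2) this requires a large energy $X_n$. Proposition 4.5 shows that uncertainty sampling does not build up such an energy, because it adds charges where the potential is nearly zero.

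## 5. Conclusion

Uncertainty sampling with PWLL-$\tau$ can explore and exploit at the minimax rate, with noisy labels and no separate search procedure. The decay parameter secures exploration, and the temperature sets the resolution at the boundary. Open questions include the greedy policy, a direct multiclass rule, the case $d=2$, and quantitative bounds on random geometric graphs.

---

# Supplemental Material

## S1. Preliminary estimates

We use the following standard facts [19, 20]. The kernel $P_t$ is symmetric and positive, has unit mass, and converges to $1$ exponentially in $C^1$. For $t\le1$,
$$P_t(x,z)+\sqrt t\,|\nabla_zP_t(x,z)|\le Ct^{-d/2}e^{-|x-z|^2/(Ct)},$$
and $P_t(x,z)\ge ct^{-d/2}$ when $|x-z|^2\le t$. Integrating in $t$ gives
$$cg_x-C\le G_x\le Cg_x,\qquad K_x\le Cg_x,\qquad \|K_x\|_1=1/\kappa,\qquad \|\nabla K_x\|_1\le C,\tag{S1}$$
$$0\le H_x\le\min\{K_x,Ch^{2-d}\},\qquad \|K_x-H_x\|_1\le h^2,\qquad \|\nabla(K_x-H_x)\|_1\le Ch.\tag{S2}$$
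With (4.1), these imply
$$H_x\le Cb,\qquad H_x(z)^2\le Cbh\,|x-z|^{1-d}.\tag{S3}$$

We also have $\langle H_x,\phi\rangle=e^{-\kappa h^2}\int P_{h^2}(x,\cdot)\phi$. In particular $\langle H_x,H_z\rangle=\int_{2h^2}^\infty e^{-\kappa t}P_t(x,z)\,dt$. Therefore
$$\|H_x\|^2\le Cb,\qquad \int|K_z(x)-\langle H_z,H_x\rangle|\,dm(x)\le2h^2,\tag{S4}$$
and, for Lipschitz $\phi$ vanishing on $\Gamma$,
$$|\langle H_x,\phi\rangle-\phi(x)|\le Ch\operatorname{Lip}\phi.\tag{S5}$$

If $\phi\ge0$ is Lipschitz and vanishes on $\Gamma$, then $y^*\phi$ has the same norm and Lipschitz constant. So (A1) gives, for bounded $f\ge0$,
$$\int f\phi\le A\int\eta f\,y^*\phi\le A\|\eta f\|_*\|\phi\|.\tag{S6}$$
Finally, (A2) gives $m(\sigma<s)\le C_0s$ for all $s>0$.

**Lemma S1.** Let $0<f\le1$, $Z=\int f$ and $Q=\|\eta f\|_*$. Then
$$Z^3\le C_0\kappa Q^2,\tag{S7}$$
and for all $s\ge h$,
$$\iint f(x)f(z)H_x(z)^2\le Cbh\,(sZ+Q^2/s).\tag{S8}$$

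*Proof.* For (S7), take $s=Z/C_0$ with $C_0$ so large that $m(\sigma<s)\le Z/2$, and let $\phi=\min\{1,\sigma/s\}$. Then $\int f\phi\ge Z/2$ and $\|\phi\|^2\le C_0\kappa/Z$. Apply (S6).

For (S8), pairs with $|x-z|\le s$ contribute at most $CbhsZ$, by (S3). We claim that for $s\le r\le2\operatorname{diam}\Omega$,
$$\iint_{|x-z|\le r}f(x)f(z)\le Cr^{d-1}(sZ+Q^2/s).\tag{S9}$$
Cover $\Omega$ by balls $B_j$ of radius $r$ such that the balls $3B_j$ have bounded overlap. Let $a_j'$ and $a_j$ be the integrals of $f$ over $2B_j\cap\{\sigma<s\}$ and $2B_j\cap\{\sigma\ge s\}$. The left side of (S9) is at most $\sum(a_j'+a_j)^2$. By (A2), $\sum (a_j')^2\le Csr^{d-1}Z$.

Let $\chi_j$ be a cutoff equal to $1$ on $2B_j$ and supported in $3B_j$, with $|\nabla\chi_j|\le C/r$. Set $\phi=\min\{1,\sigma/s\}\sum a_j\chi_j$. Then $\int f\phi\ge\sum a_j^2$, and (A2) gives $\|\phi\|^2\le Cr^{d-1}s^{-1}\sum a_j^2$. By (S6), $\sum a_j^2\le Cr^{d-1}Q^2/s$. This proves (S9).

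Where $r/2<|x-z|\le r$ we have $H_x(z)^2\le Cr^{4-2d}$. Sum over $r=2s,4s,\dots$. The sum $\sum r^{3-d}$ is at most $Ch^{3-d}$ for $d\ge4$, and at most $C\log(1/h)$ for $d=3$. Both are at most $Cbh$ by (4.1). ∎

## S2. Proofs from continuum analysis

### S2.1. Proofs from Section 4.2

*Proof of Proposition 4.1.* The proof has three steps.

**1. The potential.** Since $G_x\ge-C$ and $\Lambda\ge Nh^{-3}$, we have $\gamma_n\ge\Lambda/2$ and $\gamma_n\ge\gamma_{n-1}/2$. Also $n+|\gamma_n-\Lambda|\le C\sum_{i\le n} g_{x_i}$. With $W_n=\kappa-V_n$, it follows that
$$|\Lambda/\gamma_n-1|+|W_n|\le C\omega_n.$$
We have $\omega_n\le1$ and $\|\omega_n\|_1\le CN/\Lambda\le Ch^3$. Splitting the integral at distance $h^{3/d}$ from $x$ gives
$$\sup_x\int g_x\omega_n\le Ch^{6/d}.\tag{S10}$$
This bounds $\varepsilon_n$. The density of $x_{n+1}$ is at most $1/Z_n$, so
$$\mathbb E_n\varepsilon_{n+1}\le\frac{C\|\omega_n\|_1}{Z_n}+\sup_x\int g_x\min\{1,g_x/\Lambda\}\le\frac{Ch^3}{Z_n}+C\Big(h^2+\frac{h^{2-d}}\Lambda\Big),$$
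and $h^{2-d}/\Lambda\le h^4$.

**2. The solution.** Let $\mathcal T\phi=K[W_n\phi]$. The 3G inequality $g_xg_z\le Cg_x(z)(g_x+g_z)$ and (S10) show that $|\phi|\le g_x$ implies $|\mathcal T\phi|\le g_x/2$. Hence $K_x^n=\sum_{j\ge0}\mathcal T^jK_x$ satisfies $|K_x^n|\le Cg_x$ and $(L+V_n)K_x^n=\delta_x$.

Define $v_n=\sum y_iK^n_{x_i}$ and $u_n=v_n/\gamma_n$. Both are smooth away from the labels, and there
$$\tau u_n-\rho^{-1}\operatorname{div}(\gamma_n^2\rho^2\nabla u_n)=\frac{\tau v_n}{\gamma_n}+\gamma_nLv_n-v_nL\gamma_n=\gamma_n(L+V_n)v_n=0.$$
The difference $K_x^n-G_x=K[W_nK_x^n+1-\kappa G_x]$ is bounded at $z$ by $C\int g_xg_z$, which is $o(g_x(z))$ as $z\to x$. So $u_n\to y_i$ at $x_i$, and $u_n$ solves (2.4). The maximum principle and Hopf's lemma give uniqueness and $|u_n|\le1$. Since also $|v_n|\le C\sum g_{x_i}$, we have $|u_n|\le C\omega_n$.

**3. The increment.** Write $g=g_{x_n}$, $\phi=v_n-v_{n-1}$ and $F=(V_{n-1}-V_n)v_{n-1}$. The lower bounds on $\gamma_n$ give $\gamma_{n-1}|V_n-V_{n-1}|\le C(1+|G_{x_n}|)\le Cg$. Hence $|F|\le Cg\omega_n$.

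Now $\phi=y_nK_{x_n}+KF+\mathcal T\phi$, and the first two terms are bounded by $Cg$. Since $|\phi|\le C\sum g_{x_i}$, we may iterate this identity, and we obtain $|\phi|\le Cg$. By (S1),
$$\|\phi-y_nK_{x_n}\|_{W^{1,1}}\le C\|F+W_n\phi\|_1\le C\varepsilon_n.$$
Finally, $U_n-U_{n-1}=(\Lambda/\gamma_n)(\phi-u_{n-1}G_{x_n})$ differs from $\phi$ by at most $Cg\omega_n$. ∎

Let $S_n=\{|v_n|<b\}$ be the uncertain band. Since $|U_n|\le2|v_n|$,
$$\mathbf 1_{S_n}\le e^2f_n.\tag{S11}$$

**Lemma S2.** For every Lipschitz $\phi\ge0$,
$$\int_{S_n}\phi|\nabla v_n|^2\le Cb\Big(\sum_{i\le n}\phi(x_i)+\int|\nabla\phi||\nabla v_n|\Big).\tag{S12}$$
Let $B\subset\Omega$ be a Euclidean ball of radius $r$, or let $B=\Omega$ and $r=1$. If $\{v_n\ge0\}$ and $\{v_n\le0\}$ each occupy at least a fraction $\beta$ of $B$, then
$$m(B)\le \frac C\beta\Big(m(S_n\cap B)+\frac rb\int_{S_n\cap B}|\nabla v_n|\Big).\tag{S13}$$

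*Proof.* The truncation $\hat v=\max\{-b,\min\{v_n,b\}\}$ is constant near each label, so it is Lipschitz. Test (4.2) with $\phi\hat v$ and discard the nonnegative term $V_nv_n\hat v\phi$. This gives (S12).

If $m(S_n\cap B)\ge\beta m(B)/2$, then (S13) is clear. Otherwise $\hat v$ takes each of the values $\pm b$ on at least a fraction $\beta/2$ of $B$. The $L^1$ Poincaré inequality for $\hat v$ then gives (S13). ∎

**Lemma S3.** If $n\le n_0$, then $Z_n\ge e^{-3\mu}$. If $n\le n_0$ or $\mathcal R_n\le\mathcal R_*$, then
$$Z_n\ge ch,\qquad \mathbb E_n\varepsilon_{n+1}\le C_2h^2,\tag{S14}$$
with constants independent of $C_1$. In particular, (S14) holds on $\{n<\theta\}$.

*Proof.* For $n\le n_0$, Proposition 4.1 gives $\|U_n\|_1\le2n/\kappa\le3\mu b$. Jensen's inequality gives $Z_n\ge e^{-3\mu}$, which exceeds $h$ for large $N$.

Suppose $\mathcal R_n\le\mathcal R_*$. By (A1) and (A3), each class contains a core ball. So $v_n$ takes each sign on a set of measure at least $c$. Apply (S13) with $B=\Omega$, then Cauchy–Schwarz, (S11), and (S12) with $\phi=1$. We get
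$$1\le C\big(Z_n+b^{-1}\sqrt{Z_nbN}\big)=C\big(Z_n+\sqrt{Z_n/h}\big),$$
so $Z_n\ge ch$. The bound on $\mathbb E_n\varepsilon_{n+1}$ follows from Proposition 4.1. ∎

We now fix $C_1=C_2+1$.

*Proof of Proposition 4.2.* Write $(x,y)=(x_{n+1},y_{n+1})$ and drop the subscript $n$ from $f,Z,Q,D$. The functional $\mathcal R$ is $b^{-1}$-Lipschitz on $L^1$. By (4.3) and (S2),
$$|\mathcal R_{n+1}-\mathcal R(U_n+yH_x)|\le C(\varepsilon_{n+1}+h^2)/b.$$
By (S14) and $\varepsilon_{n+1}\le1$, this error has conditional mean at most $Ch^2/b=Ch/N$. Its conditional second moment is at most $Ch^2/b^2\le Ch^2/N$.

We have $H_x\le Cb$, $|\Phi''|=\Phi'$ almost everywhere, and $\Phi'(t+s)\le e^{|s|}\Phi'(t)$. Taylor's formula gives
$$\mathcal R(U_n+yH_x)-\mathcal R_n\le-\frac y{2b}\int\eta fH_x+\frac C{b^2}\int fH_x^2.$$
Replacing $H_x$ by $K_x$ in the linear term costs at most $h^2/b$. After this replacement its conditional mean is $-Q^2/(2bZ)=-D/2$. By (S8), the quadratic term has mean at most $C(hs/b+hD/s)$. Taking $s$ to be a large constant multiple of $h$ proves the first inequality.

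Similarly, $|\mathcal R(U_n+yH_x)-\mathcal R_n|\le Cb^{-1}\int fH_x$. The square of this is at most $CZb^{-2}\int fH_x^2$. Use (S8) with $s=Z+h\le CZ$, and then (S7). The conditional mean of the square is at most $Chb^{-1}(Z^2+Q^2/Z)\le ChD$. ∎

### S2.2. Proof from Section 4.3

*Proof of Proposition 4.3.* We describe three events, each of probability at least $1-Ch$, and show that $\theta>N$ on their intersection.

**1.** On $\{n<\theta\}$ we have $\mathbb E_n\varepsilon_{n+1}\le C_2h^2$. Since $\varepsilon_{n+1}\le Ch^{6/d}$, this gives $\mathbb E_ne^{2\varepsilon_{n+1}}\le e^{(2C_2+1)h^2}$ for large $N$. By Markov's inequality,
$$\sum_{i\le\theta\wedge N}\varepsilon_i\le C_1bh\tag{S15}$$
fails with probability at most $e^{-bh}\le h$.

**2.** Let $M_n$ be the martingale part of $\mathcal R_{n\wedge\theta}$, with $M_0=0$. Summing the first inequality of Proposition 4.2 gives $\mathbb E\sum_{n<\theta\wedge N}D_n\le C$. The second then gives $\mathbb EM_N^2\le Ch$. By Doob's inequality, $\max|M_n|\le\mathcal R_*/8$ with probability at least $1-Ch$. On this event,
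$$\mathcal R_n+\frac14\sum_{i=j}^{n-1}D_i\le\mathcal R_j+\frac{\mathcal R_*}2\qquad\text{for }j\le n\le\theta\wedge N.\tag{S16}$$

**3.** Let $\bar\psi_n=\sum_{i\le n}\mathbb E_{i-1}[y_iH_{x_i}]$. By (S3), $\|H_x\|_2^2\le Cbh$. So the $L^2$-valued martingale $\psi_n-\bar\psi_n$ has second moment at most $Cn_0bh\le Cb^2h$ at time $n_0$. By Doob's inequality, with probability at least $1-Ch$,
$$\max_{n\le n_0}\|\psi_n-\bar\psi_n\|_1\le\mathcal R_*b/8.\tag{S17}$$

**4.** Assume (S15)–(S17). By (S15), $\theta\ge n_0$. Since $\mathcal R_0\le\frac12$, (S16) gives $\sum_{i<n_0}D_i\le4$. By (S7), $D_i\ge Z_i^2/(C_0\kappa b)$. Hence some $j<n_0$ has $Z_j^2\le4C_0/\mu$. We fix $\mu$, independently of $\kappa$, so that this implies $Z_j\le\mathcal R_*/8$.

We next bound the part of $U_j$ that has the wrong sign. Let
$$J=\iint_{y^*(x)\ne y^*(z)}K_x(z),\qquad\text{so that}\qquad \|y^*\|_*^2=\frac1\kappa-2J.$$
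With $\phi=\kappa^{-1}y^*\min\{1,\sqrt\kappa\,\sigma\}$, duality gives
$$\|y^*\|_*^2\ge2\int y^*\phi-\|\phi\|^2\ge\kappa^{-1}(1-C_0\kappa^{-1/2}).$$
Thus $J\le C_0\kappa^{-3/2}$. The first $j\le\mu\kappa b$ queries have conditional densities at most $e^{3\mu}$, by Lemma S3. Therefore
$$\int(y^*\bar\psi_j)_-\le je^{3\mu}J\le C_0\mu e^{3\mu}\kappa^{-1/2}b.$$
Choose $\kappa_0$ so that this is at most $\mathcal R_*b/8$. By (4.3), (S2) and (S15), we also have $\|U_j-\psi_j\|_1\le Cbh\le\mathcal R_*b/8$.

Since $\Phi(t)\le e^{-|t|}+t_+$, these bounds and (S17) give
$$\mathcal R_j\le Z_j+b^{-1}\int(y^*U_j)_-\le\mathcal R_*/2.$$
By (S16), $\mathcal R_n\le\mathcal R_*$ for $j\le n\le\theta\wedge N$. Together with (S15), this shows that $\theta>N$. ∎

### S2.3. Proofs from Section 4.4

**Lemma S4.** On $\{n<\theta\}$, every $1$-Lipschitz $\phi\ge0$ vanishing on $\Gamma$ satisfies
$$\sum_{i\le n}\phi(x_i)+\int|\nabla\phi||\nabla v_n|\le C(X_n\|\phi\|+b).$$

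*Proof.* By (A1) and (S5),
$$\sum\phi(x_i)\le A\sum\eta(x_i)\,(y^*\phi)(x_i)\le A\langle\tilde\psi_n,y^*\phi\rangle+CNh.$$
By (4.3) and (S2), $\|\nabla(v_n-\psi_n)\|_1\le C\sum\varepsilon_i+CNh\le Cb$. Both bounds now follow from Cauchy–Schwarz. ∎

*Proof of Theorem 4.4.* The proof has two steps.

**1. Covering the errors by balanced balls.** Let $x\notin\Gamma$ be a density point of $\mathcal E_n$. Grow a ball centered at $x$ until its radius is $\sigma(x)/4d$. Then move its center $z$ along the path in (A3), keeping the radius equal to $\sigma(z)/4d$.

The fraction of the ball occupied by $\mathcal E_n$ varies continuously. It starts near $1$. It ends below $\frac12$, because the last ball is a core ball and $\mathcal R_n\le\mathcal R_*$. So it equals $\frac12$ for some ball $B_x$ along the way, and $x\in5dA\,B_x$.

Apply the Vitali covering lemma to the balls $5dA\,B_x$ and pass to a finite subfamily. This gives balls $B_j=B(z_j,r_j)$, each exactly half misclassified, whose doubles are disjoint and avoid $\Gamma$. They satisfy
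$$m(\mathcal E_n)\le C\Sigma,\qquad\text{where }\Sigma=\sum_jm(B_j).$$
If $\Sigma\le h$, the theorem follows from (4.4) and (S14). So assume $\Sigma>h$.

**2. Estimating the balls.** Let $\phi=\sum_j(2r_j-|\cdot-z_j|)_+$. This function is $1$-Lipschitz, vanishes on $\Gamma$, is at least $r_j$ on $B_j$, and satisfies $\|\phi\|^2\le C\Sigma$.

Since $y^*$ is constant on $B_j$, (S13) applies there with $\beta=\frac12$. Summing over $j$ and using (S11) gives
$$\Sigma\le CZ_n+\frac Cb\int_{S_n}\phi|\nabla v_n|\le CZ_n+\frac Cb\Big(\int f_n\phi\Big)^{1/2}\Big(\int_{S_n}\phi|\nabla v_n|^2\Big)^{1/2}.$$
By (S6), $\int f_n\phi\le CQ_n\sqrt\Sigma$. By (S12) and Lemma S4,
$$\int_{S_n}\phi|\nabla v_n|^2\le Cb\,(X_n\sqrt\Sigma+b)\le CbX_n\sqrt\Sigma,$$
where we used $X_n\sqrt\Sigma\ge\sqrt{Nbh}=b$. Hence
$$\Sigma\le CZ_n+C\sqrt{\Sigma\,X_nQ_n/b},$$
and so $\Sigma\le C(Z_n+X_nQ_n/b)$. Now apply (4.4). ∎

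*Proof of Proposition 4.5.* Let $\ell=2\log(1+\sigma/h)$ and $\psi^*=Ab\,y^*\ell$. From $m(\sigma<s)\le C_0s$ we obtain
$$\int e^{-\ell}\le Ch,\qquad \|\psi^*\|^2\le Cb^2/h=CNb.$$
Also $\operatorname{Lip}\psi^*\le Cb/h$ and $\eta\psi^*\ge b\ell$.

Set $\zeta_n=\|\psi_n-\psi^*\|^2$. With $(x,y)=(x_{n+1},y_{n+1})$,
$$\zeta_{n+1}-\zeta_n=2y\langle\psi_n-\psi^*,H_x\rangle+\|H_x\|^2.$$
On $\{n<\theta\}$, the function $x\mapsto\langle\psi_n,H_x\rangle$ is within $Cbh$ of $U_n$ in $L^1$, by (4.3) and (S4). By (S5), $|\langle\psi^*,H_x\rangle-\psi^*(x)|\le Cb$. Using $Z_n\ge ch$, we find
$$\mathbb E_n[\zeta_{n+1}-\zeta_n]\le\frac2{Z_n}\int f_n(|U_n|-b\ell)+Cb\le\frac{2b}{Z_n}\int e^{-\ell}+Cb\le Cb.$$
The middle step uses the inequality $(t-\ell)e^{-t}\le e^{-\ell}$. Summing gives $\mathbb E\zeta_{n\wedge\theta}\le CNb$.

By (S4), $|\zeta_{n+1}-\zeta_n|\le C(\sqrt{b\zeta_n}+b)$. Hence $\mathbb E_n[\zeta_{n+1}^2-\zeta_n^2]\le C(b\zeta_n+b^2)$ on $\{n<\theta\}$. Summing again gives $\mathbb E\zeta_{n\wedge\theta}^2\le C(Nb)^2$.

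The process $\psi_n-\tilde\psi_n$ is a martingale with increments of norm at most $C\sqrt b$. Its squared norm therefore obeys the same drift and increment bounds as $\zeta_n$, and hence the same moment bound. ∎

## S3. Proofs of the main results

*Proof of Theorem 3.2.* Put $\Delta_n=ND_n/h$ and $Y_n=X_n/\sqrt{Nb}\ge1$. Then $Q_n^2/Z_n=h^2\Delta_n$. By (S7), $Z_n\le Ch\Delta_n^{1/2}$, and therefore $Q_n\le Ch^{3/2}\Delta_n^{3/4}$. Theorem 4.4 becomes
$$\mathcal R_n\le Ch\,Y_n(1+\Delta_n)^{3/4}\qquad\text{on }\{n_0\le n<\theta\}.$$

Let $a_n=h^{-1}\mathbb E[\mathcal R_n\mathbf 1_{n<\theta}]$. For $n\ge n_0$, Hölder's inequality and Proposition 4.5 give
$$a_n^{4/3}\le C\big(1+\mathbb E[\Delta_n\mathbf 1_{n<\theta}]\big).$$
Since $\mathbf 1_{n+1<\theta}\le\mathbf 1_{n<\theta}$, Proposition 4.2 now yields constants $C_3,c_3>0$ such that
$$a_{n+1}\le a_n+\frac{C_3-c_3a_n^{4/3}}N,\qquad n_0\le n<N.$$

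Let $a_*=(2C_3/c_3)^{3/4}$. If $a_n\le a_*$ for some $n\in[n_0,N]$, then all later terms are at most $a_*+C_3/N$. Otherwise, convexity of $a\mapsto a^{-1/3}$ gives $a_{n+1}^{-1/3}\ge a_n^{-1/3}+c_3/(6N)$ for at least $N/2$ steps, so $a_N\le(12/c_3)^3$. In both cases $a_N\le C$. By (4.4) and Proposition 4.3,
$$\mathbb E\,m(\mathcal E_N)\le2Aha_N+\mathbb P(\theta\le N)\le Ch.$$

For (3.2), we may assume $th\le\operatorname{diam}\Omega$. Apply Lemma S4 with $\phi=\min\{\sigma,th\}$, for which $\|\phi\|^2\le Cth$. On $\{N<\theta\}$, the number of queries with $\sigma(x_i)\ge th$ is at most $CN(Y_N/\sqrt t+1/t)$. Take expectations using Proposition 4.5. The complementary event contributes at most $CNh\le CN/\sqrt t$. ∎

*Proof of Proposition 3.3.* Let the positive class contain a fixed cube compactly contained in $\Omega$. On one face, place $2N$ disjoint pyramids with width and height comparable to $N^{-1/(d-1)}$. Add each pyramid to the positive class independently with probability $\frac12$. These problems are uniformly Lipschitz, so they satisfy Assumption 3.1 with a common $A$.

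At least $N$ pyramids receive no query, and their labels remain fair coin flips given the data. The expected error is therefore at least $cN\cdot N^{-d/(d-1)}$. For independent samples, fill the face with pyramids of width $cN^{-1/d}$. Each is missed with probability at least $\frac12$, and their total measure is at least $cN^{-1/d}$. ∎

*Proof of Proposition 3.4.* By (4.3), the bound $\varepsilon_n\le Ch^{6/d}$, and the law of large numbers in $L^1$, we have $\mathbb E\|U_N/N-K\eta\|_1\to0$.

Let $\eta=1$ on a small ball compactly contained in $\Omega$, and $\eta=-a$ outside it, with $a\in[\frac12,1]$. At a given point on the boundary of the ball, the continuous function $K\eta$ vanishes for at most one value of $a$. For any other value, $y^*K\eta<0$ on a set of positive measure. ∎

*Proof of Corollary 3.5.* Let $L^k$ be the lattice Laplacian, and let $G^k_x$ be the mean zero solution of $L^kG_x^k=k^d\mathbf 1_x-1$. Standard random walk estimates [21] give
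$$-C\le G_x^k(z)\le C(|x-z|+1/k)^{2-d},\qquad G_x^k(x)\to\infty,$$
and $G^k\to G$ locally uniformly off the diagonal.

Fix $N$. Fix also distinct points $x_1,\dots,x_n$ with labels, and round the points to the lattice. Then $\gamma\ge\Lambda/2$ and $|u|\le1$. The Euler–Lagrange equation of (2.2) shows that $v=\gamma u$ satisfies $L^kv=F$ off the labels, where $F=-(n+\tau/\gamma)u$ is bounded uniformly in $k$. Hence, for some numbers $\alpha_i$,
$$v=\sum_i\alpha_iG^k_{x_i}+G^kF+\operatorname{mean}(v).$$
The last two terms are uniformly bounded and asymptotically equicontinuous.

The constraints $v(x_i)=y_i\gamma(x_i)$ give $(\alpha_i-y_i)G^k_{x_i}(x_i)=O(1+\max_j|\alpha_j|)$, so $\alpha_i\to y_i$. Every subsequential limit of $u$ therefore solves (2.4). By uniqueness, $u\to u_n$ locally uniformly away from the labels.

Identify each vertex with its lattice cell. The joint densities of the $N$ queries and labels then converge almost everywhere to those of the continuum algorithm. For large $k$ they are bounded by $(2e^{1/T})^N$. Fatou's lemma shows that the upper limit of the expected error is at most $\mathbb E\,m(\mathcal E_N)$, and Theorem 3.2 applies. ∎
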